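# The Exact Price of Strategic Manipulation in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose arms can alter their own rewards, within a budget, to be pulled more often. Feng, Parkes and Xu bounded the regret of UCB, ε-Greedy and Thompson Sampling by $O(B+K\ln T)$, where $B$ is the total budget. They asked whether this is tight at equilibrium for the last two algorithms. We show that it is, and determine the regret of all three up to a factor $1+o(1)$. One explicit formula per algorithm bounds the regret under arbitrary manipulation and is attained in *every* equilibrium. The coefficient of $B$ is exactly one. The algorithms separate at the next order: with two arms and a polynomial budget, the regret exceeds $B$ by $\Theta(\sqrt{B\ln T})$ for UCB, $\Theta(B^{2/3})$ for Thompson Sampling, and $\Theta(B/\sqrt{\ln B})$ for ε-Greedy. We also treat budgets linear in $T$, and show that spending the whole budget at once can fail to be an equilibrium under Thompson Sampling.

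## 1 Introduction

A platform that learns from ratings gives the rated parties a reason to buy better ones. Feng, Parkes and Xu (2020), henceforth FPX, model this with a *principal*, who runs a standard bandit algorithm, and $K$ *arms*. Arm $i$ may distort its own rewards by a total of $B_i$ and wants as many pulls as possible.

Let $\Delta_i$ be the gap of arm $i$ and $\underline\Delta$ the smallest gap. In the regret upper bounds of FPX, the budgets have coefficient $3$ for UCB and ε-Greedy, and $6$ for Thompson Sampling (TS). Their lower bound is $\underline\Delta\sum_i B_i/(2\Delta_i)-O(\ln T)$. It concerns one profile, in which every arm spends everything at its first pull. This strategy is called *Lump Sum Investing* (LSI).

The budget terms in these bounds differ by a factor of at least six, and by an arbitrarily large factor when the gaps are unequal. Moreover, FPX establish that the LSI profile is an equilibrium only for UCB. They leave open whether equilibrium play yields smaller regret under the other two algorithms. This leads to our question:

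> *Exactly how much regret does a budget cause, and does the answer depend on the algorithm or on the equilibrium?*

### 1.1 Our Results and Implications

**Results.** Normalize the noise level to one and define
$$
R^\star=\begin{cases}\displaystyle B+\sum_{i}\Big(\frac{\gamma^2}{2\Delta_i}+\gamma\sqrt{\frac{B_i}{\Delta_i}+\frac{\gamma^2}{4\Delta_i^2}}\Big)&\text{for UCB and TS},\\[2mm]
\displaystyle B+c\ln T\sum_{i}\Delta_i&\text{for ε-Greedy}.\end{cases}\tag{1}
$$
The sums run over suboptimal arms, $\gamma=3\sqrt{\ln T}$ for UCB, $\gamma=\sqrt{2\ln T}$ for TS, and $c$ is the exploration constant of ε-Greedy.

Our main result, Theorem 3.1, shows that no manipulation causes regret above $(1+o(1))R^\star$, and that every equilibrium causes at least $(1-o(1))R^\star$. It holds uniformly over budgets with $\sum_iB_i/\Delta_i\le(1-\delta)T$ and has explicit error rates. Three further results complete the picture.

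- Theorem 3.5 gives the equilibrium regret for arbitrary linear budgets, including a budget for the optimal arm.
- Theorem 4.1 gives the three second-order terms stated in the abstract. In particular, the error rates of Theorem 3.1 for TS and ε-Greedy are attained.
- Proposition 4.2 gives a three-armed TS instance in which the LSI profile is not a Nash equilibrium.

**Implications.** The tightness question of FPX has a positive answer. By Proposition 4.2, it cannot be obtained by extending their equilibrium theorem from UCB to TS. We instead show that LSI *guarantees* an arm nearly the largest number of pulls it could receive under any profile. Thus, to first order, even a coalition of suboptimal arms can do no more harm than self-interested arms already do.

### 1.2 Additional Related Work

The closest subsequent result is by Esmaeili, Shin and Slivkins (2025). In a model with costly effort, they show that obtaining $\alpha T$ pulls from UCB or ε-Greedy takes effort at least $\alpha\Delta_iT-o(T)$. This corresponds to an upper bound with coefficient one at the linear scale. That statement does not cover TS and is uninformative for $B=o(T)$. Dong et al. (2022) extend the upper bound of FPX to combinatorial bandits.

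Without manipulation, Han, Khamaru and Zhang (2024) obtain the precise regret of UCB from a noiseless fixed-point equation. Equation (2) and Theorem 3.5 use the same idea with budgets. Han (2026) gives precise pull counts for unmanipulated TS, whose regret constant is classical (Lattimore and Szepesvári, 2020, Chapter 36). The leading terms of (1) at $B=0$ are therefore not new.

We borrow several tools. Bounding equilibrium payoffs through one fixed deviation is standard, and is used for strategic arms by Esmaeili et al. and by Kleine Buening et al. (2024). Lemma A.1 is the odds argument of Agrawal and Goyal (2017). Controlling ε-Greedy through its exploration pulls follows Auer, Cesa-Bianchi and Fischer (2002). LSI, its bounded variant, and coupling by pull counts come from FPX.

## 2 The Model: Budgeted Manipulation by Arms

There are $K\ge2$ arms and $T>K$ rounds. Arm $j$ has an independent *tape* of i.i.d. $1$-sub-Gaussian rewards with mean $\mu_j$. Let $S_j(n)$ be the sum of its first $n$ rewards minus $n\mu_j$. The unique optimal arm is denoted by $*$. We shift rewards so that $\mu_*=0$ and $\mu_i=-\Delta_i$.

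When pulled, arm $j$ reports its reward plus an amount of its choice. The absolute values of these amounts sum to at most $B_j$. A strategy may be randomized and may depend on the entire past. As in FPX, $B_*=0$, except in Theorem 3.5. Put
$$B=\sum_{i\ne*}B_i,\qquad H=\sum_{i\neq *}B_i/\Delta_i .$$
The *count* $n_j(t)$ is the number of pulls of $j$ by round $t$. The regret is $R=\sum_{i\ne *}\Delta_i\mathbb E\,n_i(T)$. At count $n$, the reported mean of arm $j$ is at most
$$m_j(n)=\mu_j+\frac{B_j+S_j(n)}{n},$$
with equality under LSI. An arm with no budget trivially plays LSI.

The principal first pulls each arm once. Afterwards, an arm with count $n$ has the following *score*.

- **UCB:** its reported mean plus $3\sqrt{\ln T/n}$.
- **TS:** its reported mean plus $Z/\sqrt n$, with a fresh standard normal $Z$ for each arm and round.
- **ε-Greedy:** its reported mean.

The arm with the highest score is pulled, with ties broken in a fixed order, and we say that it *wins* the round. The exception is that ε-Greedy, with probability $\varepsilon_t=\min\{1,cK/t\}$, explores a uniformly random arm. No arm wins such a round. We take $c\ge\max\{20,36/\underline\Delta^2\}$, as in the appendix of FPX.

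Let $G_j(t)$ and $Q_j(t)$ count the wins and exploration pulls of $j$. Then $n_j(t)=1+G_j(t)+Q_j(t)$ for $t\ge K$.

A general noise level $\sigma$ is handled by rescaling, which gives TS the sampling variance $\sigma^2/n$. The variance $1/n$ used by FPX is covered whenever $\sigma\le1$.

The letter $C$ denotes constants that may depend on $K$, the gaps, $c$ and the parameter $\delta$ below. They never depend on $T$, the budgets or the strategies.

### 2.1 Solution Concepts

The payoff of arm $j$ is $\mathbb E\,n_j(T)$. An *$\eta$-equilibrium* is a distribution over strategy profiles under which no arm gains more than $\eta$ by switching to a fixed strategy. The case $\eta=0$ includes all Nash, subgame perfect and coarse correlated equilibria.

Our bounds remain valid if the strategy sets are restricted, provided LSI stays available. In particular they apply to finite versions of the game, where exact equilibria exist by Nash's theorem. In the unrestricted game we exhibit approximate equilibria for every $K$ and exact ones for $K=2$. We do not construct exact equilibria for $K\ge3$.

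## 3 All Equilibria Have the Same Regret to First Order

Take $\gamma$ as in (1) for UCB and TS, and $\gamma=0$ for ε-Greedy. For $i\ne*$, let $N_i$ be the largest solution of
$$\Delta_iN_i=B_i+\gamma\sqrt{N_i}.\tag2$$
Define a target count $\bar n_i$, a rate $r$ and an error $\rho_i$ as follows.

| | $\bar n_i$ | $r(x)$ | $\rho_i$ |
|---|---|---|---|
| UCB | $N_i$ | $\sqrt x$ | $r(N_i)+N_i\sqrt{\ln T/T}$ |
| TS | $N_i$ | $x^{2/3}$ | $r(N_i)$ |
| ε-Greedy | $N_i+c\ln T$ | $(x+2)/\sqrt{\ln(x+2)}$ | $r(N_i)+\ln(B+2)$ |

Solving (2) gives $\sum_i\Delta_i\bar n_i=R^\star$. In each row, $r$ is increasing and $r(x)/x$ is decreasing. Also $r(N_i)\ge1/C$, since $N_i\ge\Delta_i^{-2}$ for UCB and TS.

**Theorem 3.1.** *Let the principal run UCB, TS or ε-Greedy, and let $i\ne*$.*

*(a) Under every strategy profile, $\mathbb E\,n_i(T)\le\bar n_i+Cr(N_i)$. For UCB and TS this constant depends only on $\Delta_i$.*

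*Suppose further that $H\le(1-\delta)T$ for a fixed $\delta\in(0,1)$.*

*(b) If arm $i$ plays LSI, then $\mathbb E\,n_i(T)\ge\bar n_i-C\rho_i$, whatever the other arms do.*

*(c) LSI is within $C\rho_i$ of a best response to any strategies of the other arms. In every $\eta$-equilibrium,*
$$|R-R^\star|\le C\Big(\eta+\sum_{j\ne*}\rho_j\Big).$$

As $T\to\infty$, we have $\sum_j\rho_j=o(R^\star)$ uniformly over these budgets. So $R=(1+o(1))R^\star$ in every $\eta$-equilibrium with $\eta=o(R^\star)$, and the LSI profile is such an equilibrium.

### 3.1 Regret Upper Bound for Arbitrary Manipulations

Part (a) follows from the next lemma, because ε-Greedy has $\mathbb EQ_i(T)\le c\ln T+C$.

**Lemma 3.2.** *Under every profile, $\mathbb E(G_i(T)-N_i)_+\le Cr(N_i)$. For UCB and TS, $C$ depends only on $\Delta_i$.*

*Proof sketch.* Beyond count $N_i$, arm $i$ wins only if its own score is unusually high or that of the optimal arm is unusually low. We separate these cases by a threshold that moves with the count. For TS, the low scores are controlled through a moment of order $1/2$, which avoids logarithmic losses. The full proof is in Appendix B.1.

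### 3.2 Tightness at Every Equilibrium

Let $F$ be the event $G_*(T)\ge\delta T/2$. The next lemma, proved in Appendix B.2, says that the optimal arm is unlikely to win this often before an LSI arm has collected its share.

**Lemma 3.3.** *If arm $i\ne*$ plays LSI and $N=N_i\le T$, then*
$$
\mathbb E\big[(N-n_i(T))_+\mathbf 1_F\big]\le C\cdot\begin{cases}\sqrt N+N\sqrt{\ln T/T}&\text{for UCB},\\ \sqrt{N\ln(N+2)}+N\sqrt{\ln T/T}&\text{for TS},\\ \sqrt N&\text{for ε-Greedy}.\end{cases}
$$

*Proof of Theorem 3.1(b) and (c).* We may assume $T\ge T_0$ for a large integer constant $T_0$, since otherwise $\bar n_i\le C\rho_i$. Then $K\le\delta T/8$ and
$$\sum_{j\ne*}N_j\le H+C\sqrt{T\ln T}\le(1-\delta)T+\delta T/8 .$$
If $F$ fails, counting the rounds gives
$$\sum_jQ_j(T)+\sum_{j\ne*}(G_j(T)-N_j)_+\ge\delta T/4 .$$
By Lemma 3.2 and Markov's inequality, $\mathbb P(F^c)\le Cr(T)/T$. Since $r(x)/x$ is decreasing, $N_i\mathbb P(F^c)\le Cr(N_i)$.

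Together with Lemma 3.3, this proves (b) for UCB. It also proves (b) for TS, because both terms in that lemma are $O(N_i^{2/3})$ when $N_i\le T$.

ε-Greedy does not use the horizon. We may therefore apply the same argument at time $t_0=\max\{T_0,\lceil H/(1-\delta)\rceil\}\le T$, obtaining $\mathbb E\,n_i(t_0)\ge N_i-Cr(N_i)$. Exploration after $t_0$ adds at least $c\ln T-C\ln(B+2)$ expected pulls. This proves (b).

Comparing (a) and (b) gives the first claim of (c). In an $\eta$-equilibrium, arm $i$ could switch to LSI, so
$$\bar n_i-C\rho_i-\eta\le\mathbb E\,n_i(T)\le\bar n_i+C\rho_i .$$
Multiply by $\Delta_i$ and sum over $i$. ∎

### 3.3 Generalization to Bounded Rewards and Linear Budgets

Suppose that rewards and reports cannot exceed a cap $g>\mu_*$. The strategy LSIBR of FPX raises each report to $g$ until the budget runs out.

**Proposition 3.4.** *In the capped model, Theorem 3.1 holds with LSIBR in place of LSI, with constants that may also depend on $g$.*

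We return to uncapped reports. When budgets are large, the arms compete for a limited number of rounds, and the budget of the optimal arm matters.

**Theorem 3.5.** *Suppose $B_j/T\to b_j\in[0,\infty)$ for every arm, including $*$. Set $\Delta_*=0$ and*
$$\lambda=\inf\Big\{x>0:\sum_{j}\frac{b_j}{x+\Delta_j}\le1\Big\},\qquad \pi_i=\frac{b_i}{\lambda+\Delta_i}\ \ (i\ne*),\qquad\pi_*=1-\sum_{i\ne*}\pi_i .$$
*Under each of the three algorithms, the LSI profile is an $o(T)$-equilibrium. In every $o(T)$-equilibrium, $\mathbb E\,n_j(T)/T\to\pi_j$ for all $j$, and hence*
$$\frac RT\to\sum_{i\ne*}\frac{\Delta_i}{\lambda+\Delta_i}\,b_i .$$

Thus $\lambda+\Delta_i$ acts as the price of one pull for arm $i$. Both results are proved in Appendix B.3.

## 4 Where ε-Greedy and Thompson Sampling Differ from UCB

### 4.1 Second-Order Regret

**Theorem 4.1.** *Let $K=2$, with gap $\Delta$. Under each algorithm, LSI is an exactly optimal strategy for the suboptimal arm. Fix the reward distributions and let $B=T^\beta$ with $0<\beta<1$. Then every exact equilibrium satisfies*
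$$
R-B=\begin{cases}(3+o(1))\sqrt{B\ln T/\Delta}&\text{for UCB},\\ \Theta(B^{2/3})&\text{for TS},\\ \Theta(B/\sqrt{\ln B})&\text{for ε-Greedy}.\end{cases}
$$
*The last line assumes that the rewards of the optimal arm have positive variance.*

The intuition is that an LSI arm keeps the optimal arm from being sampled for about $B/\Delta$ rounds. After $k$ further pulls, its reported mean is of order $k/B$ below $\mu_*$. TS has by then sampled the optimal arm about $k$ times, so it notices the difference when $k/B\approx k^{-1/2}$. ε-Greedy may have only about $\ln B$ samples, and notices when $k/B\approx(\ln B)^{-1/2}$. The proof is in Appendix C.1.

### 4.2 LSI Need Not Be an Equilibrium under Thompson Sampling

**Proposition 4.2.** *There is an instance with $K=3$, $T=6$ and deterministic rewards in which the LSI profile is not a Nash equilibrium under TS.*

In this instance the leading arm gains by letting its weaker rival go first. It then keeps its own high score for one more round, and this blocks the optimal arm more reliably than the rival would. The proof is in Appendix C.2.

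## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson Sampling. *Journal of the ACM*, 2017.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- J. Dong, K. Li, S. Li and B. Wang. Combinatorial bandits under strategic manipulations. *WSDM*, 2022. arXiv:2102.12722.
- S. A. Esmaeili, S. Shin and A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. *AAAI*, 2025. arXiv:2312.07929.
- Z. Feng, D. C. Parkes and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 2020. arXiv:1906.01528.
- Q. Han. Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.
- Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126, 2024.
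- T. Kleine Buening, A. Saha, C. Dimitrakakis and H. Xu. Strategic linear contextual bandits. arXiv:2406.00551, 2024.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

# Appendix

## A Useful Inequalities

Apply the maximal inequality to the supermartingales $\exp(\pm\theta S_j(n)-\theta^2n/2)$, with $\theta=y/m$ and $\theta=y$ respectively. For $m>0$ and $y\ge0$, this gives
$$\mathbb P\Big(\max_{n\le m}\pm S_j(n)\ge y\Big)\le e^{-y^2/(2m)},\qquad \mathbb P\Big(\sup_{n\ge m}\frac{\pm S_j(n)}n\ge y\Big)\le e^{-my^2/2}.\tag3$$

Let $\Phi$ be the standard normal distribution function. The odds function $\psi(y)=\Phi(y)/\Phi(-y)$ is increasing, and the usual Gaussian tail bounds give
$$\psi(y)\le e^{-y^2/2}\quad(y\le0),\qquad\psi(y)\le C(1+y)e^{y^2/2}\quad(y\ge0).\tag4$$

If $N_i>0$, then (2) reads $\Delta_i\sqrt{N_i}=B_i/\sqrt{N_i}+\gamma$. Hence
$$\frac{B_i}n+\frac\gamma{\sqrt n}\le\Delta_i\sqrt{\frac{N_i}n}\quad\text{for }n\ge N_i,\qquad\text{and the reverse holds for }n\le N_i.\tag5$$
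If $N_i=0$, both sides vanish.

Under ε-Greedy, $Q_j(t)$ is a sum of independent Bernoulli variables and is independent of the tapes. Its mean $\Lambda_t=\sum_{K<s\le t}\varepsilon_s/K$ satisfies $|\Lambda_t-c\ln(t+2)|\le C$.

**Lemma A.1.** *Under TS, let arm $a$ play LSI, and fix $n$ and $x$. Let $L$ count the rounds in which $a$ has count $n$ and another arm wins with a score at most $x$. Then $\mathbb E[L\mid\text{tapes}]\le\psi\big(\sqrt n\,(x-m_a(n))\big)$.*

*Proof.* Let $p=\Phi(\sqrt n\,(m_a(n)-x))$. In a given round, condition on the tapes, the past and the scores of the other arms. If $a$ has count $n$ and those scores are all at most $x$, then $a$ wins with probability at least $p$. So the probability that the round is counted in $L$ is at most $(1-p)/p$ times the probability that $a$ wins it at count $n$. Sum over rounds, noting that $a$ wins at most once at count $n$. ∎

## B Omitted Proofs in Section 3

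### B.1 Proof of Lemma 3.2

Let arm $a$ play LSI, and write $f_a(n)=\mu_a+B_a/n$. For $d>0$, let $W_a(d)$ count the rounds won by another arm with a score at most $f_a(n)-d$, where $n$ is the current count of $a$.

**Lemma B.1.** *The following hold whatever the other arms do.*

*(i) For UCB, with probability at least $1-T^{-7/2}$, we have $W_a(d)=0$ for all $d>0$.*

*(ii) For TS, $\mathbb EW_a(d)\le C(d^{-2}+d^{-3})$ and $\mathbb E\sqrt{W_a(d)}\le C/d$, with $C$ absolute.*

*(iii) For ε-Greedy, the probability that some round after $t$ is counted in $W_a(d)$ is at most $C(t+2)^{-cd^2/(2+d^2)}$.*

*In all three cases, $\mathbb EW_a(d)=o(T)$ for fixed $d$.*

*Proof.* (i) A counted round requires $S_a(n)<-3\sqrt{n\ln T}$ for some $n\le T$. Apply (3) and a union bound.

(iii) A counted round after $t$ requires $S_a(n)\le-dn$ for some $n>Q_a(t)$. By (3), this has probability at most
$$\mathbb Ee^{-Q_a(t)d^2/2}\le\exp\big(-\Lambda_t(1-e^{-d^2/2})\big).$$
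Now use $1-e^{-x}\ge x/(1+x)$. Summing over $t$ also gives $\mathbb EW_a(d)=o(T)$.

(ii) Put $Y_n=-S_a(n)/\sqrt n$. By Lemma A.1,
$$\mathbb E[W_a(d)\mid\text{tapes}]\le\sum_{n\ge1}\psi(Y_n-d\sqrt n).\tag6$$
Let $w=d\sqrt n$, and split according to whether $Y_n\le w/2$, $w/2<Y_n\le w$ or $Y_n>w$. Use (3) and (4), integrating by parts in the last case. This gives
$$\mathbb E\psi(Y_n-w)\le2e^{-w^2/8}+Ce^{-w^2/2}\Big(1+\int_0^\infty(1+y)^2e^{-wy}\,dy\Big)\le C\big(e^{-w^2/8}+w^{-3}\big).$$
Summing over $n$ proves the first bound.

For the second, group the counts into blocks $[u,3u/2)$ with $u=(3/2)^l$, $l\ge0$. Each block contains at most $2u$ integers. Let $M_u$ be the maximum of $(Y_n)_+$ over the block. By (3), $\mathbb P(M_u>y)\le e^{-y^2/3}$. By (4), $\sqrt{\psi(y)}\le Ce^{0.3y^2}$. So with $w=d\sqrt u$,
$$\mathbb E\sqrt{\psi(M_u-w)}\le e^{-w^2/16}+C\,\mathbb E\big[e^{0.3M_u^2}\mathbf 1_{M_u>w/2}\big]\le Ce^{-w^2/120}.$$
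Conditional Jensen, (6) and subadditivity of the square root now give
$$\mathbb E\sqrt{W_a(d)}\le C\sum_{u}\sqrt u\,e^{-d^2u/120}\le C/d,$$
where the last step uses that $u$ runs over a geometric sequence. ∎

*Proof of Lemma 3.2.* Write $N=N_i$ and $\Delta=\Delta_i$. For integers $n>N$, define
$$e_n=\frac\Delta2\Big(1-\sqrt{N/n}\Big),\qquad z_n=e_n\sqrt n=\frac\Delta2(\sqrt n-\sqrt N).$$
By (5),
$$m_i(n)+\gamma/\sqrt n\le-2e_n+S_i(n)/n.\tag7$$
Call a win of $i$ at a count $n>N$ *high* if its score exceeds $-e_n$, and *low* otherwise. There are at most $N$ other wins, so it suffices to bound the expected numbers of high and low wins.

**High wins.** For UCB and ε-Greedy, (7) shows that a high win at count $n$ requires $S_i(n)>z_n\sqrt n$. For TS, it requires either $S_i(n)>z_n\sqrt n/2$, or that one of the at most $T$ normal draws of arm $i$ exceeds $\gamma+z_n/2$. Since $Te^{-\gamma^2/2}=1$ for TS, the probability is at most $2e^{-z_n^2/8}$ in every case. Moreover,
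$$\sum_{n>N}e^{-z_n^2/8}\le1+\int_N^\infty e^{-\Delta^2(\sqrt x-\sqrt N)^2/32}\,dx\le C(1+\sqrt N)\le Cr(N).$$

**Low wins.** Let $V$ be their number. Since $f_*\equiv0$, a low win at count $n$ is counted in $W_*(e_n)$.

*UCB.* Lemma B.1(i) gives $\mathbb EV\le1$.

*TS.* For real $0<k\le N$ and $n\ge N+k$, we have $e_n\ge\Delta k/(8N)$. Hence
$$V\le k+1+W_*\big(\Delta k/(8N)\big).$$
Markov's inequality for $\sqrt{W_*}$ gives $\mathbb P(V-1>2k)\le CN/k^{3/2}$. Taking $k=N$ also gives $(V-1-2N)_+\le W_*(\Delta/8)$. Therefore
$$\mathbb EV\le1+2\int_0^N\min\{1,CNk^{-3/2}\}\,dk+\mathbb EW_*(\Delta/8)\le CN^{2/3}.$$

*ε-Greedy.* A win at count $n$ occurs after round $n$. By Lemma B.1(iii),
$$\mathbb EV\le C\sum_{n>N}(n+2)^{-ce_n^2/(2+e_n^2)}.$$
For $n\ge9N$ we have $e_n\ge\Delta/3$, so $ce_n^2/(2+e_n^2)\ge(1/2+1/20)^{-1}=20/11$. These terms sum to $O(1)$.

For $N<n<9N$ we have $\Delta(n-N)/(24N)\le e_n\le\Delta/2$. These terms sum to at most
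$$C\sum_{n>N}\exp\Big(-\frac{(n-N)^2\ln(N+2)}{CN^2}\Big)\le C\Big(1+\frac N{\sqrt{\ln(N+2)}}\Big).\qquad∎$$

### B.2 Proof of Lemma 3.3

Again write $N=N_i$ and $\Delta=\Delta_i$.

**Lemma B.2.** *There is a random variable $Y\ge0$ with $\mathbb EY\le C$ such that, for all integers $n\ge1$ and all $u,v\ge0$,*
$$m_i(n)+\frac{\gamma-v}{\sqrt n}\le u\quad\Longrightarrow\quad N-n\le\frac4\Delta\big((Y+v)\sqrt N+uN\big).$$

*Proof.* Define
$$Y=\max_{1\le n<N}\Big(-\frac{S_i(n)}{\sqrt n}-\frac\Delta2(\sqrt N-\sqrt n)\Big)_+,$$
with $Y=0$ if the range is empty. The terms with $n\ge N/4$ are at most $2\max_{n\le N}|S_i(n)|/\sqrt N$, which has bounded mean by (3). Each of the at most $N/4$ remaining terms has mean at most $Ce^{-\Delta^2N/32}$. So $\mathbb EY\le C$.

The implication is trivial for $n\ge N$. For $n<N$, its hypothesis and (5) give
$$\Delta(\sqrt N-\sqrt n)+S_i(n)/\sqrt n\le v+u\sqrt N .$$
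Thus $\frac\Delta2(\sqrt N-\sqrt n)\le Y+v+u\sqrt N$. Finally, $N-n\le2\sqrt N(\sqrt N-\sqrt n)$. ∎

*Proof of Lemma 3.3 for UCB and ε-Greedy.* On $F$, the last win of the optimal arm occurs at a count of at least $\delta T/2$. Its score is then at most
$$U=\sup_{s\ge\delta T/2}\big(S_*(s)/s\big)_++\frac{\gamma}{\sqrt{\delta T/2}}.$$
By (3), $\mathbb EU\le C(1+\gamma)/\sqrt T$. In that round, arm $i$ has some count $n\le n_i(T)$ and score $m_i(n)+\gamma/\sqrt n\le U$. Apply Lemma B.2 with $u=U$ and $v=0$, and take expectations. For ε-Greedy, use also $N/\sqrt T\le\sqrt N$.

*Proof for TS.* Put $u=8\sqrt{\ln T/(\delta T)}$ and $v=3\sqrt{\ln(N+2)}\ge1$. We first check that
$$\psi(\gamma-v)\le CTe^{-v^2/4}\le CT/(N+2)^2.\tag8$$
If $v\le\gamma$, then (4) bounds the left side by $C(1+\gamma)Te^{-\gamma v/2}\le CTe^{-\gamma v/4}$. If $v>\gamma$, it bounds the left side by $Te^{-(\gamma^2+(v-\gamma)^2)/2}$. Both bounds imply (8).

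Except with probability $2/T$, we have $S_*(s)/s\le u/2$ for all $s\ge\delta T/4$, and all normal draws of the optimal arm are at most $2\sqrt{\ln T}$. Its scores at counts $s\ge\delta T/4$ are then at most $u$. If $F$ also holds, it wins at least $\delta T/4$ rounds with a score at most $u$.

Let $\tau$ be the first $n\ge1$ such that $n\ge N$ or $m_i(n)+(\gamma-v)/\sqrt n\le u$. This is a function of the tapes. There are fewer than $N$ counts $n<\tau$, and each satisfies $\sqrt n(u-m_i(n))<\gamma-v$. By Lemma A.1, the expected number of rounds won by the optimal arm with a score at most $u$, while $i$ has count below $\tau$, is at most $N\psi(\gamma-v)$. Markov's inequality and (8) give
$$\mathbb P\big(F\cap\{n_i(T)<\tau\}\big)\le\frac2T+\frac C{N+2}.$$
Consequently $\mathbb E[(N-n_i(T))_+\mathbf 1_F]\le\mathbb E(N-\tau)_++C$. By Lemma B.2, this is at most $C(v\sqrt N+uN)$. ∎

### B.3 Proofs of Proposition 3.4 and Theorem 3.5

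*Proof of Proposition 3.4.* Lemma 3.2 already covers capped strategies, so only Lemma 3.3 needs checking, for $T\ge T_0$. Under LSIBR, the reported mean at count $n$ is $\min\{g,m_i(n)\}$.

For UCB and ε-Greedy, the argument is unchanged on $\{U<g\}$. The complement contributes at most $N\mathbb EU/g$, which is within the stated bound.

For TS, Lemma A.1 holds with $\min\{g,m_i(n)\}$ in place of $m_i(n)$, and $u\le g/2$ for large $T$. The bound $N\psi(\gamma-v)$ therefore increases by at most $\sum_n\psi(-g\sqrt n/2)\le C$. This adds $C/T$ to the last probability bound and $C$ to the expectation. ∎

*Proof of Theorem 3.5.* Let arm $a$ play LSI, and fix $d>0$ and a level $x$. We claim that on the event that $f_a\ge x+2d$ at every count that $a$ reaches,
$$n_j(T)\le\frac{B_j}{x+\Delta_j}+Z_j\qquad\text{for all }j\ne a\text{ with }x+\Delta_j>0,\tag9$$
where $Z_j\ge0$ and $\mathbb EZ_j=o(T)$ uniformly over strategies.

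To see this, consider a win of $j$ at a count $n>B_j/(x+\Delta_j)$, so that $\mu_j+B_j/n<x$. If the winning score is at most $x+d$, the round is counted in $W_a(d)$. Otherwise the score exceeds $\mu_j+B_j/n+d$. For $n\ge36\ln T/d^2$, this requires $S_j(n)/n>d/2$ or, under TS, a normal draw above $3\sqrt{\ln T}$. By (3), the probability that this ever happens is at most $2T^{-7/2}$. Smaller counts and exploration contribute $O(\ln T)$ expected pulls. Lemma B.1 now gives (9).

Next we show that LSI guarantees arm $a$ at least $\pi_aT-o(T)$ expected pulls. Note that $b_*>0$ implies $\lambda>0$. Also, $\lambda>0$ implies $\sum_jb_j/(\lambda+\Delta_j)=1$, and so $\pi_*=b_*/\lambda$.

Suppose $b_a>0$, and take $x=\lambda+d$. On the event $D=\{n_a(T)\le B_a/(\lambda+3d+\Delta_a)\}$, the bound (9) applies and gives
$$T\le\sum_j\frac{B_j}{x+\Delta_j}+\sum_{j\ne a}Z_j .$$
Since $\sum_jb_j/(x+\Delta_j)<1$, Markov's inequality gives $\mathbb P(D)\to0$. Letting $d\to0$ proves the guarantee.

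If $b_a=0$, then $\pi_a=0$ unless $a=*$ and $\lambda=0$. In that case $f_*\ge0$ always, so (9) applies with $x=-2d$ for any $d<\underline\Delta/2$. Summing over $j\ne*$ and letting $d\to0$ proves the guarantee again.

The shares $\pi_j$ sum to one. If all other arms play LSI, an arm therefore cannot exceed its share by more than $o(T)$ pulls, so the LSI profile is an $o(T)$-equilibrium. In any $o(T)$-equilibrium, every arm $j$ gets at least $\pi_jT-o(T)$ expected pulls. These counts sum to $T$, so each equals $\pi_jT+o(T)$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Call the suboptimal arm $1$. Run LSI and any other strategy with the same tapes and the same random draws of the principal in each round. Whenever the counts of arm $1$ agree in the two runs, so do those of the optimal arm, and the score of arm $1$ is at least as high under LSI. By induction, its count under LSI never falls behind. So LSI is optimal, and every exact equilibrium has the same regret as LSI.

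Theorem 3.1 gives the UCB statement and both remaining upper bounds. For the lower bounds, let arm $1$ play LSI, put $h=B/\Delta$, and take $T$ large. Then
$$m_1(n)=\frac{\Delta(h-n)+S_1(n)}n .$$
By (3), the event $E_1=\{\max_{n\le2h}|S_1(n)|\le h^{0.6}\}$ has probability tending to one.

**Thompson Sampling.** Apply Lemma 3.3 with $\delta=1/2$. Outside $F$ we have $n_1(T)>N_1\ge h$, so
$$\mathbb E(h-n_1(T))_+=o(h^{2/3}).\tag{10}$$
Let $k=\lceil h^{2/3}\rceil$ and $n_0=\lfloor h+k/\sqrt A\rfloor$, where $A\ge2$ is an integer constant chosen below. Let $E_*$ be the event that $S_*(s)\le\sqrt s$ for all $k\le s\le Ak$. Its probability is bounded away from zero by Donsker's theorem, or trivially if the variance is zero. It is independent of $E_1$. Fix tapes in $E_1\cap E_*$.

Suppose the two counts are $n\le n_0$ and $s\in[k,Ak]$. The odds that the optimal arm wins are $\psi(y)$, where
$$y=\frac{S_*(s)/s-m_1(n)}{\sqrt{1/s+1/n}}\le1-\frac{m_1(n)}{\sqrt{1/s+1/n}}.$$
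We bound $y$ by a number $y_n$ that does not depend on $s$.

- If $h-k\le n\le n_0$, then for large $T$,
$$y\le1+\sqrt{Ak}\;\frac{\Delta k/\sqrt A+h^{0.6}}{h-k}\le2+\Delta=:y_n.$$
- If $n<h-k$, then $m_1(n)\ge\Delta(h-n)/(2n)$ and $n\sqrt{1/s+1/n}\le\sqrt{h^2/k+h}\le2k$. Hence
$$y\le1-\frac{\Delta(h-n)}{4k}=:y_n.$$

By (4), $\sum_{n\le n_0}\psi(y_n)\le C_0k$, where $C_0$ depends on $\Delta$ but not on $A$.

Let $L$ count the wins of the optimal arm at counts in $[k,Ak)$ while arm $1$ has count at most $n_0$. Arm $1$ wins at most once at each count. Summing conditional probabilities as in Lemma A.1 gives $\mathbb E[L\mid\text{tapes}]\le C_0k$.

Choose $A\ge2C_0+1$. If $n_1(T)\le n_0$, then $n_*(T)\ge Ak$, and so $L=(A-1)k$. By Markov's inequality, this has conditional probability at most $1/2$. Thus $n_1(T)\ge h+k/\sqrt A$ with probability bounded away from zero. Together with (10), this gives $\mathbb E\,n_1(T)-h=\Omega(h^{2/3})$.

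**ε-Greedy.** Let $t_0=\lceil2h\rceil$, and apply Lemma 3.3 at horizon $t_0$ with $\delta=1/2$. If $F$ fails and $n_1(t_0)<h$, then $Q_*(t_0)>t_0/4-1$. This has probability $O(\ln h/h)$ by Markov's inequality. Hence
$$\mathbb E(h-n_1(t_0))_+=O(\sqrt h).\tag{11}$$
Put $\ell=\ln h$, $s_0=\lceil2c\ell\rceil$ and $n_0=\lfloor h+h/(2\Delta\sqrt\ell)\rfloor$. Consider the three independent events
$$E_1,\qquad\{Q_*(t_0)\le s_0\},\qquad\{S_*(s)/s\le-\ell^{-1/2}\text{ for all }s_0\le s\le2s_0\}.$$
The second has probability tending to one by Chebyshev's inequality. The third has probability bounded away from zero by Donsker's theorem, since the variance is positive and $s_0/\ell\to2c$. Suppose all three hold.

For $n\le h/2$ we have $m_1(n)>0$. For $h/2<n\le n_0$ we have
$$m_1(n)\ge-\tfrac12\ell^{-1/2}-2h^{-0.4}>-\ell^{-1/2}.$$
So while arm $1$ has count at most $n_0$, the optimal arm cannot win at a count in $[s_0,2s_0]$. Crossing that interval would take $s_0+1$ exploration pulls.

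If $n_1(t_0)\le n_0$, it follows that $t_0\le n_0+2s_0<2h$, a contradiction. Thus $n_1(t_0)>n_0$ with probability bounded away from zero. Together with (11), this gives $\mathbb E\,n_1(T)-h=\Omega(h/\sqrt{\ln h})$. ∎

### C.2 Proof of Proposition 4.2

Let $M$ be large. Take deterministic rewards and budgets
$$(\mu_1,\mu_2,\mu_3)=(-M-2,\,-M,\,0),\qquad(B_1,B_2,B_3)=(2M+4,\,2M,\,0).$$
Arm $2$ plays LSI, so its reported mean is $M$ at count one and $0$ at count two.

For $d\in\{1,2\}$, let arm $1$ report $M+d$ at its first pull and spend its remaining budget at its second. Its reported mean at count two is $0$ in both cases, and $d=2$ is LSI.

Three rounds follow the initialization. Put $z=\Phi(-M/\sqrt2)$, so that $e^{-M^2/3}=o(z)$ as $M\to\infty$. We classify outcomes by the winners of the first two of these rounds.

- If arm $3$ wins first, its score is at least the average of the other two. This has probability at most $e^{-M^2/3}$.
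- Each of the sequences $(1,1)$ and $(2,2)$ requires an $\mathcal N(0,1/2)$ score to beat a score with variance one and mean at least $M$. Each has probability at most $e^{-M^2/3}$.
- The sequence $(2,3)$ has probability at most $\Phi(-(M+d)/\sqrt2)=o(z)$.
- Arm $1$ wins first with probability $\Phi(d/\sqrt2)+o(1)$. Arm $3$ then wins with probability between $z-e^{-M^2/3}$ and $z$. So $(1,3)$ has probability $\Phi(d/\sqrt2)z+o(z)$. After this sequence, arm $1$ wins the last round with probability at most $e^{-M^2/3}$.
- The remaining sequences are $(1,2)$ and $(2,1)$. Both lead to counts $(2,2,1)$ with all reported means zero. Arm $1$ then wins the last round with a probability $q>0$ that depends on neither $M$ nor $d$.

Including the initial pull,
$$\mathbb E\,n_1(6)=2+q-q\,\Phi(d/\sqrt2)\,z+o(z).$$
For large $M$, this is strictly greater at $d=1$ than at $d=2$. So arm $1$ has a profitable deviation from the LSI profile. ∎
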